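# Swap Learning at the Optimal Rate, or Online Omniprediction in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An online omnipredictor forecasts a sequence of binary outcomes so that every decision maker who acts on the forecasts has low regret. For convex losses and linear benchmarks, the known polynomial-time forecasters have regret of order $T^{2/3}$. Regret $\sqrt T$ is known given an oracle for a non-convex problem that is believed to be hard. *Can the optimal rate be reached efficiently?*

We show that it can. One polynomial-time forecaster has regret $\tilde O(\sqrt{dT})$ for all convex losses simultaneously. The bound holds even if the benchmark uses a different linear function on each level set of the forecast, and it is only logarithmic in the norms of these functions. The proof builds on swap agnostic learning [GKR23]: when each level set may rescale its own hypothesis, polynomially many convex losses can stand in for all of them.

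For an arbitrary hypothesis class, we show that online omniprediction for convex Lipschitz losses is equivalent to online weak agnostic learning of that same class, with essentially no loss in regret. For real-valued outcomes, we show that efficient omniprediction would break Learning Parity with Noise.

## 1 Introduction

Online learning usually begins by fixing a loss $\ell$ and a hypothesis class $\mathcal C$. The learner sees a context $x_t$, takes an action $a_t$, observes an outcome $y_t$, and aims to guarantee

$$\sum_{t=1}^T\ell(y_t,a_t)\le \min_{c\in\mathcal C}\sum_{t=1}^T\ell(y_t,c(x_t))+O(\sqrt T).$$

If $\ell$ is convex and Lipschitz and $\mathcal C$ consists of bounded linear functions, gradient descent achieves this. A public forecaster, however, has many users and does not know their losses. Omniprediction [GKR+22] asks for one forecast from which each user obtains such a guarantee by best responding.

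Garg, Jung, Reingold and Roth [GJRR24] brought this goal to the online setting. Their efficient algorithm has regret $\tilde O(T^{7/8})$ for linear functions, which left open whether an efficient algorithm can reach $\sqrt T$. Luo, Senapati and Sharan [LSS25] improved the exponent to $2/3$.

Okoroafor, Kleinberg and Kim [OKK25] reached $\tilde O(\sqrt T)$, given a learner for the functions $\ell(1,c(x))-\ell(0,c(x))$. For linear $c$ these include ReLUs, and agnostically learning a ReLU is believed to be hard [GKK19]. So the following question has remained open even for linear predictors, where each loss on its own is easy.

*Is there a polynomial-time forecaster with regret $\tilde O(\sqrt T)$ for all convex losses at once?*

**Efficiency via swap notions.** Our starting point is a theorem of Gopalan, Kim and Reingold [GKR23] in the batch setting. They let the benchmark choose a new hypothesis on each level set of the predictor, and prove that against this stronger benchmark the squared loss is complete: optimality for it implies optimality for every convex Lipschitz loss. The implication turns error $\varepsilon^2$ into error $\varepsilon$, and this is the source of the exponent $2/3$.

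We keep the level sets and replace the squared loss by a polynomial-size family of convex losses, which is complete at only a logarithmic cost. Since the losses in the family are convex, we can compete under each of them in polynomial time.

## 2 Our Contributions: Defining and Achieving Optimal Regret

**Preliminaries.** The game lasts $T\ge2$ rounds. In round $t$ the forecaster sees $x_t$ and chooses a distribution over forecasts. The adversary, knowing this distribution and the past, chooses $y_t\in\{0,1\}$. The forecast $p_t\in(0,1)$ is then drawn. Running times count arithmetic operations.

We extend every function of $y\in\{0,1\}$ linearly to $[0,1]$. For example, $\ell(v,a)=v\,\ell(1,a)+(1-v)\,\ell(0,a)$.

For $B,L\ge1$, let $\mathcal L(B,L)$ be the set of losses $\ell:\{0,1\}\times[-B,B]\to\mathbb R$ that are convex and $L$-Lipschitz in the action. Let $k_\ell(v)$ be any minimizer of $\ell(v,\cdot)$. Subtracting a constant from $\ell(y,\cdot)$ changes no regret, so we assume that $\min_a\ell(y,a)=0$ for both $y$.

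### 2.1 Definitions of Regret and Scale

**Definition 2.1 (Regret and swap regret).** For a class $\mathcal C$ of functions with values in $[-B,B]$, let

$$\mathrm{Reg}(\ell,\mathcal C)=\sup_{c\in\mathcal C}\sum_{t}\big[\ell(y_t,k_\ell(p_t))-\ell(y_t,c(x_t))\big],$$

$$\mathrm{SReg}(\ell,\mathcal C)=\sum_v\ \sup_{c_v\in\mathcal C}\sum_{t:\,p_t=v}\big[\ell(y_t,k_\ell(v))-\ell(y_t,c_v(x_t))\big].$$

The second quantity is the online form of swap agnostic learning, and it is at least the first. We bound it for all $\ell$ simultaneously. Swap *omniprediction* lets the loss vary with $v$ as well, and for that notion the rate $\sqrt T$ is impossible [GJRR24].

Regret is proportional to the units of the loss. We measure those units by the Bayes risk.

**Definition 2.2 (Scale).** The scale $M(\ell)$ is the least $M\ge1$ such that $\ell(v,k_\ell(v))\le Mv(1-v)$ for all $v\in[\frac1{2T},1-\frac1{2T}]$.

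If $a_y$ minimizes $\ell(y,\cdot)$, then trying the actions $a_0$ and $a_1$ shows that $M(\ell)\le\max\{1,2\ell(1,a_0),2\ell(0,a_1)\}$. Hence $M\le4$ throughout $\mathcal L(1,1)$. For every $B$, we also have $M\le4$ for the hinge loss and for $|y-a|^q$ with $q\ge1$. The logistic loss has $M=O(\log T)$.

### 2.2 Achieving Optimal Regret

**Linear predictors.** Our main result answers the question above in a strong form.

**Theorem 1 (Informal statement of Theorem 4.1).** *Let $\mathcal C$ be the affine functions of norm at most $B$ on the unit ball of $\mathbb R^d$. A polynomial-time forecaster guarantees, with high probability and for all $\ell\in\mathcal L(B,L)$ at once,*

$$\mathrm{SReg}(\ell,\mathcal C)=\tilde O\big(M(\ell)\sqrt{dT}\big).$$

*The dependence on $B$ and $L$ is logarithmic.*

The squared loss alone cannot certify such a bound. Take $\ell(0,a)=1+a$ and $\ell(1,a)=|a|$ on $[-1,1]$. Consider a calibrated level $v\in(\frac12,\frac34]$ containing $n$ rounds, so that $k_\ell(v)=0$. Suppose $c$ is $0$ when $y=1$, and takes values $\pm1$ summing to $-\sqrt n$ when $y=0$. Affine functions of $c$ improve the squared loss by only $O(1)$, yet $c$ improves $\ell$ by $\sqrt n$. Over $\sqrt T$ such levels the gain is $T^{3/4}$.

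The difficulty is that all the curvature of $\ell$ belongs to one outcome. Our complete family records, at each dyadic distance from $k_\ell(v)$, which outcome carries the curvature.

**Arbitrary classes.** For ordinary regret, a learner for $\mathcal C$ itself is enough.

**Theorem 2 (Informal statement of Theorem 5.1).** *An online weak agnostic learner for $\mathcal C$ with regret $R$ yields an oracle-efficient forecaster with $\mathrm{Reg}(\ell,\mathcal C)\le8R+\tilde O(\sqrt T)$ for all $\ell\in\mathcal L(1,1)$. Conversely, such a forecaster yields a weak agnostic learner.*

With gradient descent as the learner, this gives dimension-free regret $\tilde O(\sqrt T)$ for linear functions of unit norm.

**Real outcomes.** Both theorems use the fact that the residual $y-v$ is a single number. This restriction cannot be dropped.

**Theorem 3 (Informal statement of Theorem 6.1).** *If Learning Parity with Noise is hard, no polynomial-time forecaster of outcomes in $[0,1]$ has regret $\mathrm{poly}(|\mathcal C|)\,T^{1-\Omega(1)}$ for all best-responding users with convex Lipschitz losses.*

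### 2.3 Discussion and Related Work

The table lists the guarantees for convex losses and linear benchmarks, omitting $d$ and logarithms. The first two rows also allow the loss to vary with the level.

| Reference | Regret | Polynomial time | Swap |
|---|---|---|---|
| [GJRR24] | $T^{7/8}$ | yes | yes |
| [LSS25] | $T^{2/3}$ | yes | yes |
| [OKK25] | $T^{1/2}$ | needs a non-convex oracle | no |
| Theorem 1 | $T^{1/2}$ | yes | yes |

**Optimal swap rates.** Hu and Wu [HW24] obtained swap regret $\tilde O(\sqrt T)$ for all decision tasks without contexts. Our grid of about $\sqrt T$ forecasts, controlled level by level, follows their approach. The closest result to Theorem 1 is due to Okoroafor [Oko26], who obtains this rate for all bounded proper losses and a finite hypothesis class. A discretized linear class has exponential size, so our main contribution is computational. Hu, Schneider and Wu [HSW26] treat a single sequence of convex losses without contexts.

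**Other omnipredictors.** Hu, Tian and Yang [HTY25] give efficient omnipredictors for the matching losses of single-index models. For those losses the multiplier $\lambda(v)$ of Lemma 3.1 is constant at interior optima. Liu, Luo and Ratliff [LLR26] study mixable proper losses. Farina and Perdomo [FP26] give a general reduction from multicalibration to online learning.

For real outcomes, the algorithm of [GOR+24] takes time exponential in a power of $1/\varepsilon$, and [LRS25] shows that polynomially many samples suffice. The work [GHR24] shows that *auditing* decision calibration is hard. Theorem 3 concerns learning.

**Techniques we borrow.** Algorithm 1 is a form of defensive forecasting [VTS05]. Exponential weights with log-concave sampling was used in [FKL+18] to obtain logarithmic dependence on the norm for the logistic loss. Threshold tests on the forecast appear in [OKK25], and in Section 5 we multiply such tests by hypotheses.

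The polynomial running time in Theorem 1 is large, and we have not tried to optimize it.

### Organization of Manuscript

Section 3 collects the common tools. Sections 4, 5 and 6 prove Theorems 1, 2 and 3.

## 3 Properties of Convex Losses and Forecasts

We extend $\ell\in\mathcal L(B,L)$ to all real actions by setting $\ell(y,a)=\ell(y,\Pi a)+L|a-\Pi a|$, where $\Pi$ is the projection onto $[-B,B]$. The extension is convex, nonnegative and $L$-Lipschitz, and has the same minimizers. We write $k=k_\ell$.

**Lemma 3.1.** *For each $v\in(0,1)$ there is a multiplier $\lambda(v)$ with $|\lambda(v)|\le2L$ such that, for both $y$, the number $(v-y)\lambda(v)$ is a subgradient of $\ell(y,\cdot)$ at $k(v)$. In particular, for all $a$,*

$$\ell(y,k(v))-\ell(y,a)\le(y-v)\,\lambda(v)\,(a-k(v)).\tag{1}$$

*Proof.* Since $k(v)$ minimizes $\ell(v,\cdot)$, there are subgradients $g_y$ of $\ell(y,\cdot)$ at $k(v)$ with $vg_1+(1-v)g_0=0$. Take $\lambda(v)=g_0-g_1$. ∎

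**Lemma 3.2.** *Let $\sigma(v)=\ell(0,k(v))-\ell(1,k(v))$. For all $u,v\in(0,1)$,*

$$0\le\ell(u,k(v))-\ell(u,k(u))\le(u-v)(\sigma(u)-\sigma(v)).$$

*In particular, $\sigma$ is nondecreasing.*

*Proof.* The middle expression is nonnegative by the optimality of $k(u)$. It equals the right-hand side plus $\ell(v,k(v))-\ell(v,k(u))$, and this last difference is nonpositive. ∎

### 3.1 An Algorithm for Forecasting against Bettors

Forecasts lie in the grid $V=\{v_1,\dots,v_K\}$, where $v_i=(i-\frac12)/K$. The *cell* of $v$ is $[v-\frac1{2K},v+\frac1{2K}]$. A *bet* is a function $e:V\times\{0,1\}\to[0,\infty)$. It is *safe* if $e(v,u)\le1$ for every $v\in V$ and every $u$ in the cell of $v$.

**Algorithm 1.** Start $N$ bettors with wealth $W_j=1$. In round $t$:

1. After seeing $x_t$, collect a safe bet $e_j$ from each bettor.
2. Let $G(v,y)=\sum_jW_j\,(e_j(v,y)-1)$. Find a distribution on $V$ with $\mathbf E_v[G(v,y)]\le0$ for both $y$, and draw $p_t$ from it.
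3. After seeing $y_t$, multiply each $W_j$ by $e_j(p_t,y_t)$.

**Lemma 3.3.** *Step 2 is a feasible linear program. With probability at least $1-\delta$, every final wealth is at most $N/\delta$.*

*Proof.* Each $u\in[0,1]$ lies in the cell of some $v$, and for this $v$ we have $G(v,u)\le0$. The minimax theorem gives feasibility. Hence $\sum_jW_j$ is a nonnegative supermartingale starting at $N$, and Markov's inequality applies. ∎

## 4 Optimal Swap Regret in Polynomial Time

Let the contexts lie in the unit ball of $\mathbb R^d$, and let

$$\mathcal C_B=\{x\mapsto\langle w,x\rangle+w_0:\ \|w\|+|w_0|\le B\}.$$

We use one external result [LV06, LV07].

**Fact (Log-concave sampling).** *Given an evaluation oracle for a convex $\Lambda$-Lipschitz function $F$ on a ball of radius $r$ in $\mathbb R^n$, one can sample within total variation distance $\xi$ of the density proportional to $e^{-F}$ in time $\mathrm{poly}(n,\log(2+\Lambda r),1/\xi)$.*

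### 4.1 Statement of the Bound

**Theorem 4.1.** *There is a forecaster running in time $\mathrm{poly}(d,T,\log(BL),\log(1/\delta))$ such that, with probability at least $1-\delta$, every $\ell\in\mathcal L(B,L)$ satisfies*

$$\mathrm{SReg}(\ell,\mathcal C_B)=O\Big(M(\ell)\sqrt{T\log T\,\big(d\log(BLT)+\log(1/\delta)\big)}\Big).$$

This is optimal up to logarithmic factors when $d\le T$ and $B\ge\sqrt d$, even for the ordinary regret of the hinge loss. To see this, show each basis vector about $T/d$ times, with uniformly random outcomes. Every action has expected loss at least $1$, while the best $w\in\{\pm1\}^d$ has expected total loss $T-\Omega(\sqrt{dT})$.

#### 4.1.1 Preliminary Results

Throughout, $K$ is a power of two with $2\le K\le T$. For a level $v$, write $\pi_1=v$ and $\pi_0=1-v$. We now define the complete family.

**Definition 4.2 (Templates).** A *template* is a triple $\tau=(v,\kappa,b)$, where

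- $v\in V$ is a level;
- $\kappa$ is a power of two with $1/\min(\pi_0,\pi_1)\le\kappa\le2K$;
- $b$ maps the set $R_\kappa=\{\pm2^{-i}:i\in\mathbb Z_{\ge0},\ 2^{-i}\ge2\kappa/K\}$, which may be empty, to $\{0,1\}$.

Its *rate* is $\eta_\tau=1/(1024\kappa)$. Its loss is

$$f_\tau(y,z)=\max\big\{-|y-v|,\ (v-y)z+D_\tau(y,z)\big\},$$

where

$$D_\tau(y,z)=\max\Big(\{0\}\cup\Big\{\frac{r(z-r)}{16\kappa\pi_y}:r\in R_\kappa,\ b(r)=y\Big\}\Big).$$

Each $f_\tau(y,\cdot)$ is convex, and it is $\frac{17}{16}$-Lipschitz because $\kappa\pi_y\ge1$. Since $|R_\kappa|\le2\log_2K$, there are at most $K^4$ templates.

We prove three facts about templates. Every loss dominates a template on each level. The parameters $\kappa$ of these templates have a small sum. Finally, every template gives a nearly safe bet.

For the first two facts, fix a loss with $M(\ell)=1$. Then $\pi_y\,\ell(y,k(v))\le v(1-v)$ for $v\in V$, and so

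$$0\le\ell(y,k(v))\le|y-v|.\tag{2}$$

In particular, $|\sigma|\le1$ on $V$. Let $\kappa(v)$ be the least power of two satisfying

$$\kappa(v)\ge\frac1{\min(v,1-v)}\qquad\text{and}\qquad\kappa(v)\ge\max_{u\in V\setminus\{v\}}\frac{|\sigma(u)-\sigma(v)|}{|u-v|}.$$

Both right-hand sides are at most $2K$, so $\kappa(v)\le2K$.

**Lemma 4.3 (Templates are complete).** *Let $v\in V$ and suppose $\lambda(v)\ne0$. There is a template $\tau=(v,\kappa(v),b)$ such that, for all $y\in\{0,1\}$ and $a\in\mathbb R$,*

$$\ell(y,a)-\ell(y,k(v))\ge f_\tau\big(y,\ \lambda(v)(a-k(v))\big).$$

*Proof.* Write $\kappa=\kappa(v)$, and define

$$D(y,z)=\ell\big(y,k(v)+z/\lambda(v)\big)-\ell(y,k(v))-(v-y)z.$$

By Lemma 3.1, $D(y,\cdot)$ is convex and nonnegative, and it vanishes at $0$.

Fix $r\in R_\kappa$ and put $u=v+r/(2\kappa)$. The distance $|u-v|$ is a power of two that is at least $1/K$, so it is a multiple of $1/K$. It is also at most $\frac12\min(v,1-v)$. Therefore $u\in V$, with $u\le\frac32v$ and $1-u\le\frac32(1-v)$. By the optimality of $k(u)$ and Lemma 3.2,

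$$(v-u)r+D(u,r)\ \ge\ \ell(u,k(u))-\ell(u,k(v))\ \ge\ -\kappa(u-v)^2.$$

It follows that

$$D(u,r)\ge\frac{r^2}{2\kappa}-\frac{r^2}{4\kappa}=\frac{r^2}{4\kappa},\qquad D(v,r)\ge\frac23D(u,r)\ge\frac{r^2}{6\kappa}.$$

So some outcome $y$ satisfies $\pi_yD(y,r)\ge r^2/(16\kappa)$. Let $b(r)$ be this outcome.

Now take $y=b(r)$. If $z/r\ge1$, convexity gives

$$D(y,z)\ge\frac zr\,D(y,r)\ge\frac{r(z-r)}{16\kappa\pi_y}.$$

If $z/r<1$, the right-hand side is negative, so it is again at most $D(y,z)$. Thus $D\ge D_\tau$, which accounts for the second term in the maximum defining $f_\tau$. The first term follows from $\ell\ge0$ and (2). ∎

**Lemma 4.4.** $\sum_{v\in V}\kappa(v)=O(K\log K)$.

*Proof.* The increments $\Delta_i=\sigma(v_{i+1})-\sigma(v_i)$ are nonnegative and sum to at most $2$. If the interval $[v_i,v_{i+1}]$ lies between $v_j$ and $u$, then $|u-v_j|\ge|i+\frac12-j|/K$. Hence

$$\kappa(v_j)\le\frac2{\min(v_j,1-v_j)}+2K\sum_i\frac{\Delta_i}{|i+\frac12-j|}.$$

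Summing over $j$ produces harmonic sums in both terms. ∎

**Lemma 4.5 (Templates are nearly safe).** *Let $\tau=(v,\kappa,b)$ be any template and let $\eta=\eta_\tau$. For every $z\in\mathbb R$ and every $u$ in the cell of $v$,*

$$\mathbf E_{y\sim\mathrm{Ber}(u)}\big[e^{-\eta f_\tau(y,z)}\big]\le1+\frac{2\eta}K.$$

*Proof.* We first find $z'\in[-2,2]$ and $D':\{0,1\}\to[0,1]$ such that

$$f_\tau(y,z)\ge(v-y)z'+D'(y)\quad\text{for both }y,\qquad D'(v)\ge4\eta z'^2-\frac1{32K}.\tag{3}$$

*Case 1: $|z|\le2$ and $|z|<4\kappa/K$.* Take $z'=z$ and $D'=0$. Then $4\eta z^2\le4\eta\cdot2\cdot4\kappa/K=1/(32K)$.

*Case 2: $4\kappa/K\le|z|\le2$.* Let $r$ have the sign of $z$, with $|r|$ the largest power of two that is at most $|z|/2$. Then $r\in R_\kappa$, $|r|>|z|/4$ and $r(z-r)\ge r^2$. Take $z'=z$. Set $D'(y)=r^2/(16\kappa\pi_y)\le1$ for $y=b(r)$, and $D'(y)=0$ for the other outcome. Then

$$D'(v)=\frac{r^2}{16\kappa}\ge\frac{z^2}{256\kappa}=4\eta z^2.$$

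*Case 3: $|z|>2$.* If $z>2$, then $f_\tau(1,z)\ge v-1$ and $f_\tau(0,z)\ge2v$. Take $z'=1$, $D'(1)=0$ and $D'(0)=v$. If $z<-2$, take symmetrically $z'=-1$, $D'(0)=0$ and $D'(1)=1-v$. Either way, $D'(v)=v(1-v)\ge1/(2\kappa)\ge4\eta$.

This proves (3). Let $X=(v-y)z'+D'(y)$. Since $|\eta X|\le1$, we have $e^{-\eta X}\le1-\eta X+\eta^2X^2$. Also $X^2\le2z'^2+2D'(y)$. Using $|u-v|\le\frac1{2K}$, and hence $D'(u)\ge D'(v)-\frac1{2K}$, we obtain

$$\mathbf E[e^{-\eta X}]\le1+\eta\Big(\frac1K-\frac{D'(u)}2+2\eta z'^2\Big)\le1+\eta\Big(\frac1K+\frac1{4K}+\frac1{64K}\Big).\qquad∎$$

#### 4.1.2 Proof of the Bound

*Proof of Theorem 4.1.* Put

$$\rho=\ln(2T^4/\delta)+(d+1)\ln(5BLT)+2,$$

and let $K$ be the least power of two that is at least $\max\{2,\sqrt{T/(\rho\ln T)}\}$. We run Algorithm 1 with one bettor for each template, so $N\le T^4$.

**The bets.** Write $\bar x=(x,1)$, and let $\Omega$ be the ball of radius $5BL$ about the origin in $\mathbb R^{d+1}$. For a template $\tau=(v,\kappa,b)$ with rate $\eta$, define

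$$F_t(\omega)=\eta\sum_{s\le t:\ p_s=v}f_\tau(y_s,\langle\omega,\bar x_s\rangle),\qquad Z_t=\mathbf E_{\omega\sim\mathrm{Unif}(\Omega)}\big[e^{-F_t(\omega)}\big].$$

In round $t$, let $m(y)$ be the mean of $e^{-\eta f_\tau(y,\langle\omega,\bar x_t\rangle)}$ when $\omega$ has density proportional to $e^{-F_{t-1}}$ on $\Omega$.

The function $F_{t-1}$ is convex and $2\eta T$-Lipschitz, and the quantity being averaged lies in $[0,3]$. By the Fact and Hoeffding's inequality, we can estimate $m(y)$ to within $1/(2T)$ in polynomial time. Adding $1/(2T)$ gives a nonnegative number $\hat m(y)\in[m(y),m(y)+1/T]$. We use enough samples that this holds for all rounds, templates and outcomes with probability at least $1-\delta/2$.

The bettor sets $e(v',y)=1$ for $v'\ne v$, and

$$e(v,y)=\frac{\hat m(y)}{\max\{1,\ \max_{u\in\mathrm{cell}(v)}\hat m(u)\}}.$$

This bet is always safe. From now on, assume that all estimates are accurate and that every final wealth is at most $2N/\delta$. By Lemma 3.3, this event has probability at least $1-\delta$. It does not refer to any loss $\ell$.

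**The guarantee for one template.** By Lemma 4.5, the denominator above is at most $1+2\eta/K+1/T$. When $p_t=v$, we have $m(y_t)=Z_t/Z_{t-1}$. Let $n_v$ be the number of such rounds. Telescoping gives

$$\ln Z_T\le\ln(2N/\delta)+2\eta n_v/K+1.$$

Let $\|\omega\|\le4BL$. The ball of radius $1/T$ about $\omega$ lies in $\Omega$, and on it $F_T\le F_T(\omega)+1$. Comparing volumes,

$$\ln Z_T\ge-F_T(\omega)-1-(d+1)\ln(5BLT).$$

Combining the two bounds and dividing by $\eta$, we get

$$-\sum_{t:\,p_t=v}f_\tau(y_t,\langle\omega,\bar x_t\rangle)\le1024\,\kappa\rho+\frac{2n_v}K.\tag{4}$$

**From templates to all losses.** Fix $\ell\in\mathcal L(B,L)$. Dividing by $M(\ell)$ keeps it in this class, so we may assume $M(\ell)=1$. Fix a level $v$ and a hypothesis $c_v(x)=\langle w,x\rangle+w_0$ in $\mathcal C_B$.

If $\lambda(v)=0$, the regret on this level is nonpositive by (1). Otherwise, put $\omega=\lambda(v)\,(w,\ w_0-k(v))$. Then $\|\omega\|\le4BL$ and $\langle\omega,\bar x\rangle=\lambda(v)(c_v(x)-k(v))$. By Lemma 4.3 and (4),

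$$\sum_{t:\,p_t=v}\big[\ell(y_t,k(v))-\ell(y_t,c_v(x_t))\big]\le1024\,\kappa(v)\rho+\frac{2n_v}K.$$

Summing over $v$ and applying Lemma 4.4 gives

$$\mathrm{SReg}(\ell,\mathcal C_B)=O(\rho K\log K+T/K).$$

If $T\ge4\rho\ln T$, this is $O(\sqrt{\rho T\log T})$ by our choice of $K$. Otherwise the same bound holds because $\mathrm{SReg}\le T$ by (2). ∎

Even when the benchmark is a single hypothesis, both the template and the vector $\omega$ change with $v$. The swap guarantee is therefore what allows a small family of losses to suffice.

## 5 Omniprediction and Weak Agnostic Learning are Equivalent

Let $\mathcal C$ be a class of functions into $[-1,1]$ that is closed under negation and contains the constant $1$. An *online weak agnostic learner with regret $R$* sees $x_t$, outputs $h_t\in[-1,1]$, and then receives $r_t\in[-1,1]$. On every sequence of length at most $T$, it guarantees

$$\sup_{c\in\mathcal C}\sum_tr_tc(x_t)\le\sum_tr_th_t+R.$$

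An omnipredictor for $\mathcal L(1,1)$ yields such a learner, with the same regret bound in expectation. We give it the outcomes $y_t\sim\mathrm{Ber}((1+r_t)/2)$ and output the best response for the linear loss $(1-2y)a$. The next theorem is the other direction.

**Theorem 5.1.** *Given an online weak agnostic learner for $\mathcal C$ with regret $R$, there is a polynomial-time forecaster that calls it $O(\sqrt T)$ times per round and has the following guarantee. With probability at least $1-\delta$, every $\ell\in\mathcal L(1,1)$ satisfies*

$$\mathrm{Reg}(\ell,\mathcal C)\le8R+O\big(\sqrt{T\log(T/\delta)}\big).$$

The reason is that the multipliers of a single loss cannot oscillate from one level to the next.

**Lemma 5.2.** *Let $\ell\in\mathcal L(1,1)$, and suppose that every minimizer of $\ell(0,\cdot)$ is smaller than every minimizer of $\ell(1,\cdot)$. Then $k$ is nondecreasing. Moreover, $\lambda$ can be chosen so that $\alpha_0(v)=v\lambda(v)$ is nondecreasing, $\alpha_1(v)=(1-v)\lambda(v)$ is nonincreasing, and both take values in $[0,1]$.*

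*Proof.* Let $a_0$ be the largest minimizer of $\ell(0,\cdot)$, and let $a_1$ be the smallest minimizer of $\ell(1,\cdot)$. Projecting an outside action onto $[a_0,a_1]$ increases neither loss and strictly decreases one, so $k(v)\in[a_0,a_1]$. On this interval $\ell(0,\cdot)-\ell(1,\cdot)$ is strictly increasing. Since $\sigma$ is nondecreasing, so is $k$.

At least one of the inequalities $k(v)>a_0$ and $k(v)<a_1$ holds, so every multiplier allowed by Lemma 3.1 is positive. We take the smallest one. It is

$$\lambda(v)=\max\Big\{\frac{\beta_0}v,\ \frac{\beta_1}{1-v}\Big\},$$

where $\beta_0$ is the positive part of the left derivative of $\ell(0,\cdot)$ at $k(v)$, and $\beta_1$ is the positive part of minus the right derivative of $\ell(1,\cdot)$ at $k(v)$. The numbers $\alpha_0(v)$ and $-\alpha_1(v)$ are subgradients of $1$-Lipschitz functions, so $\alpha_0,\alpha_1\in[0,1]$.

Let $v<u$. If $k(v)<k(u)$, then both monotonicity claims follow from the monotonicity of subgradients. If $k(v)=k(u)$, then $\beta_0$ and $\beta_1$ are the same at $v$ and $u$, and the claims follow from

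$$\alpha_0(v)=\max\Big\{\beta_0,\ \frac{v\beta_1}{1-v}\Big\},\qquad\alpha_1(v)=\max\Big\{\frac{(1-v)\beta_0}v,\ \beta_1\Big\}.\qquad∎$$

*Proof of Theorem 5.1.* Take $K=\lceil\sqrt T\rceil$ and $\eta=\sqrt{\ln(2K/\delta)/T}$. For each prefix or suffix $I$ of $V$, keep a copy of the learner. Query it in every round to obtain $h_{I,t}$, but update its state only when $p_t\in I$, using $r_t=y_t-p_t$.

Run Algorithm 1 with the bets

$$e_I(v,y)=\exp\Big(\eta(y-v)h_{I,t}-\frac\eta{2K}-\frac{\eta^2}8\Big)\quad\text{for }v\in I,$$

and $e_I(v,y)=1$ for $v\notin I$. They are safe by Hoeffding's lemma. By Lemma 3.3, the learner's guarantee and closure under negation, with probability at least $1-\delta$ all $I$ and all $c\in\mathcal C$ satisfy

$$\Big|\sum_{t:\,p_t\in I}(y_t-p_t)c(x_t)\Big|\le\Gamma:=R+\frac{\ln(2K/\delta)}\eta+\frac T{2K}+\frac{\eta T}8.$$

A monotone function $g:V\to[0,1]$ is a nonnegative combination of indicators of such sets, with total weight at most $1$. Hence

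$$\Big|\sum_tg(p_t)(y_t-p_t)c(x_t)\Big|\le\Gamma.\tag{5}$$

Now fix $\ell$ and $c$. If $\ell(0,\cdot)$ and $\ell(1,\cdot)$ share a minimizer, then $k(v)$ minimizes both and the regret is nonpositive. Otherwise Lemma 5.2 applies, after negating all actions if necessary. Since $\lambda=\alpha_0+\alpha_1$,

$$\lambda\,(c-k)=\alpha_0c+\alpha_1c+\alpha_0-\alpha_1-\alpha_0(1+k)+\alpha_1(1-k).$$

The last two products are monotone functions of $v$ with values in $[0,2]$. We sum (1) over all rounds and apply (5) to each of the six terms. This gives $\mathrm{Reg}(\ell,\mathcal C)\le8\Gamma$. ∎

## 6 Separating Binary from Real Outcomes

Now let the outcomes lie in $[0,1]$. A forecast is an explicitly listed distribution over outcomes, and each user minimizes expected loss under it.

The *Learning Parity with Noise* (LPN) assumption [BFKL93] concerns samples $(x,b)$ with $x$ uniform in $\{\pm1\}^n$ and $b\in\{\pm1\}$. In the *planted* case, $\mathbf E[b\mid x]=\theta\prod_{i\in S}x_i$, where $S\subseteq[n]$ is a uniformly random secret and $\theta\in(0,1)$ is a constant. In the *null* case, $b$ is an independent uniform sign. The assumption is that no polynomial-time algorithm distinguishes the two cases with inverse-polynomial advantage.

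**Theorem 6.1.** *Assume LPN, and let $\mathcal C=\{\pm1,x_1,\dots,x_n\}$ on $\{\pm1\}^n$. No forecaster running in time $\mathrm{poly}(n,T)$ has expected regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ against every $c\in\mathcal C$, for every loss on $[0,1]\times[-1,1]$ that is convex and $1$-Lipschitz in each argument.*

*Proof.* Put

$$m=n+1,\qquad\xi=\frac\theta{2n^2},\qquad\gamma=\frac\xi{2m},\qquad g=\frac\theta{2nm},\qquad\varepsilon=\frac{g\gamma}{64m^2}.$$

Identify the pairs $(i,z)\in\{0,\dots,n\}\times\{\pm1\}$ with $2m$ equally spaced points of $[0,1]$. Let $u_i$ equal $z$ at the point $(i,z)$ and $0$ at all the other points. Extend the $u_i$ to smooth functions into $[-1,1]$ with disjoint supports and with first two derivatives $O(n^2)$.

We use losses of the form $-a\,u(y)$. Adding a multiple of $n^2y^2$ and dividing by a multiple of $n^2$ makes each loss used below convex and $1$-Lipschitz in each argument. This preserves best responses and rescales regret by a polynomial factor. So if the forecaster exists, then for some $T=\mathrm{poly}(n)$ its expected regret for these losses is at most $\varepsilon T$.

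We turn each LPN sample $(x,b)$ into a round with context $x$, as follows. Choose $i\in\{0,\dots,n\}$ uniformly. If $i=0$, the outcome is $(0,b)$. Otherwise it is $(i,z)$, where $z$ is a random sign with mean $\xi x_i$.

Consider a uniformly random round, and let $q_i$ be $m$ times the mean of $u_i$ under the forecast. Put $\mu_0=0$ and $\mu_i=\xi x_i$ for $i\ge1$. Call the round *bad* if $|q_i-\mu_i|>\gamma$ for some $i$. This event can be tested efficiently.

*The null case.* Here $m\,\mathbf E[u_i(y)\mid x]=\mu_i$. Let $h$ be one of the at most four possible values of $\mu_i\pm\gamma$, and take $u=(u_i-h/m)/2$. The user plays $\mathrm{sign}(q_i-h)$, while the Bayes optimal rule $\mathrm{sign}(\mu_i-h)$ belongs to $\mathcal C$.

The conditional regret against this rule is nonnegative. If $|q_i-\mu_i|>\gamma$, it equals $\gamma/m$ for one of the values of $h$. A union bound over $i$ and $h$ gives

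$$\Pr[\text{bad}]\le4m^2\varepsilon/\gamma=g/16.$$

*The planted case.* Suppose that $s=|S|$ is odd, and let $\mathrm{Maj}_S(x)=\mathrm{sign}(\sum_{i\in S}x_i)$. Its correlation with $\prod_{i\in S}x_i$ has absolute value $2^{1-s}\binom{s-1}{(s-1)/2}\ge1/n$ [O'D14, Section 5.3]. Take $u=\pm u_0+\sum_{i\in S}u_i$, with the sign opposite to that of this correlation. Then

$$\mathbf E[\mathrm{Maj}_S(x)\,u(y)]\le\frac{-\theta/n+\xi n}m=-g.$$

Since $m\gamma<\xi$, this user plays $\mathrm{Maj}_S(x)$ in every round that is not bad. Their expected loss is therefore at least $g-2\Pr[\text{bad}\mid S]$. One of the constants $\pm1$ has expected loss at most $0$, so

$$\Pr[\text{bad}\mid S]\ge(g-\varepsilon)/2\ge g/4.$$

As $|S|$ is odd with probability $1/2$, we have $\Pr[\text{bad}]\ge g/8$.

The test thus distinguishes the two cases with advantage at least $g/16$, contradicting LPN. ∎

## References

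- [BFKL93] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
- [FKL+18] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. COLT 2018.
- [FP26] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.
- [GHR24] P. Gopalan, L. Hu, G. Rothblum. On computationally efficient multi-class calibration. COLT 2024.
- [GJRR24] S. Garg, C. Jung, O. Reingold, A. Roth. Oracle efficient online multicalibration and omniprediction. SODA 2024.
- [GKK19] S. Goel, S. Karmalkar, A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. NeurIPS 2019.
- [GKR+22] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.
- [GKR23] P. Gopalan, M. P. Kim, O. Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. NeurIPS 2023.
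- [GOR+24] P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, M. Singhal. Omnipredictors for regression and the approximate rank of convex functions. COLT 2024.
- [HSW26] L. Hu, J. Schneider, Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862.
- [HTY25] L. Hu, K. Tian, C. Yang. Omnipredicting single-index models with multi-index models. STOC 2025.
- [HW24] L. Hu, Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. FOCS 2024.
- [LLR26] J. Liu, H. Luo, L. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.
- [LRS25] J. Lu, A. Roth, M. Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. COLT 2025.
- [LSS25] H. Luo, S. Senapati, V. Sharan. Improved bounds for swap multicalibration and swap omniprediction. arXiv:2505.20885.
- [LV06] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
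- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [OKK25] P. Okoroafor, R. Kleinberg, M. P. Kim. Near-optimal algorithms for omniprediction. FOCS 2025.
- [Oko26] P. Okoroafor. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856.
- [VTS05] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.
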